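# Near-MMS Allocations from Bundle Comparisons: One Round versus Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much interaction is needed to compute approximate maximin share (MMS) allocations of $m$ indivisible items among $n$ additive agents from bundle comparisons. Lin, Liu, Tao, Wu, and Zhang showed that, for fixed $\varepsilon$ and large $n$, polynomially many adaptive comparisons yield a $(1-\varepsilon)$-MMS allocation of goods. We prove that adaptivity cannot be removed. If $m\ge 2n$ and all comparisons are chosen in advance, then any constant factor requires $2^{\Omega(n)}$ comparisons, and $n^{O(1)}$ comparisons guarantee only $O(1/\log n)$-MMS. This holds even for randomized algorithms and identical valuations. We determine the best one-round guarantee, up to a constant factor, for every budget between $m^c$ and $2^{n/c}$, where $c$ is an absolute constant.

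In contrast, for fixed $\varepsilon$ and large $n$, polynomially many comparisons yield $(1-\varepsilon)$-MMS for goods in two rounds, and $(1+\varepsilon)$-MMS for chores in one round. Our upper bounds count queries, not running time.

## 1 Introduction

The maximin share [Bud11] is a standard benchmark for dividing indivisible items. It is the value an agent can secure by splitting the items into $n$ bundles and taking the worst one. It cannot always be given to every agent [KPW18], but the necessary loss vanishes as $n$ grows. Feige and Grinberg [FG26a] proved this for goods. Independently, Lin, Liu, Tao, Wu, and Zhang [LLTWZ26] proved it for both goods and chores.

Lin et al. also showed that numerical values are unnecessary. Their guarantees can be reached with $O(n^2\log m/\varepsilon+n^8/\varepsilon^6)$ queries, each asking an agent which of two bundles she prefers. These queries come from binary searches, dynamic programs, and an iterative learning rule, so they form a long dialogue with each agent.

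It would be much easier to hand every agent a fixed questionnaire. With value queries this costs nothing, since $m$ questions reveal an additive valuation. With comparisons, a fixed questionnaire can reveal the ranking of single goods, which supports a guarantee of order $1/\log n$ and no more [ABM16, HS21]. A questionnaire may also compare large bundles, however. This raises the following question.

> *Can polynomially many comparisons, all chosen in advance, give a near-MMS allocation?*

### 1.1 Our Results

The answer is no for goods and yes for chores. For goods, we determine the tradeoff between the length of the questionnaire and the guarantee.

> **Main Result (Theorem 3.1).** There is an absolute constant $c$ such that, for $m\ge2n$ goods and $m^c\le Q\le 2^{n/c}$, the best MMS factor guaranteed by one round of $Q$ comparisons is
> $$\Theta\!\left(\frac{\log\min\{\log_n Q,\ \Lambda\}}{\Lambda}\right),\qquad\text{where }\Lambda=\log\frac{n}{\log Q}.$$

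For $2n\le m\le n^{O(1)}$, this gives the following picture.

| Comparisons in one round | Best MMS factor |
|---|---|
| $m^c\le Q\le n^{O(1)}$ | $\Theta(1/\log n)$ |
| $n^{\log n}\le Q\le 2^{n^{0.99}}$ | $\Theta(\log\log n/\log n)$ |
| $Q=2^{n/\log n}$ | $\Theta(\log\log\log n/\log\log n)$ |
| $Q=2^{\Theta(n)}$ | $\Theta(1)$ |

In this range of $m$, no polynomial questionnaire improves on the ranking of single goods by more than a constant factor. The lower bound allows randomization and uses identical valuations. The algorithm is deterministic and handles arbitrary additive valuations.

**Near-MMS Allocations.** For fixed $\varepsilon$ and sufficiently large $n$, we obtain the following bounds (Corollary 3.6 and Theorem 4.1).

- For $m\ge2n$ goods, $(1-\varepsilon)$-MMS in one round requires $2^{\Omega(n)}$ comparisons, and $2^{O(n/\varepsilon^3)}m^4$ suffice.
- For goods, two rounds with $m^{O(\varepsilon^{-3})}$ comparisons suffice.
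- For chores, one round with $n^{O(\varepsilon^{-4})}m^4$ comparisons suffices for $(1+\varepsilon)$-MMS.

Thus, with $m\ge 2n$ and both $m$ and the budget polynomial in $n$, the comparison theorem of [LLTWZ26] can be improved to exactly two rounds for goods and to one round for chores. We do not claim that these algorithms process the answers in polynomial time.

### 1.2 A Technical Overview

The lower bound hides almost $n$ very valuable goods, called *guards*, at random positions. A comparison in which a guard appears on only one side reveals nothing about the other goods. Among $Q$ fixed comparisons, those that avoid all guards involve only a $1/R$ fraction of the goods, where $R\approx n/\log Q$. Yet the MMS is determined by the other goods, since only a few bundles contain no guard.

We add $T$ levels of intermediate goods and a tail of small goods. The answers do not reveal which levels are large compared with the whole tail. Each of the $T$ possibilities requires a different group of agents to receive an $\Omega(\alpha)$ fraction of the tail, so $\alpha=O(1/T)$. The number of levels that fit within the factor $R$ gives the tradeoff.

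The matching algorithm uses random samples that avoid an agent's best goods to locate the value of the tail. It then compares single goods with small bundles to find steep increases among her best goods. Each increase costs a bounded amount of demand for the tail, and only a few increases can remain unresolved.

For goods, a first round reveals the rankings and so exposes the guards. For chores, no item costs more than the MMS. Sparse samples then suffice, and a fixed questionnaire can contain them.

### 1.3 Related Work

**MMS Allocations for Many Agents.** With full information, the optimal loss is $O((\log\log n/\log n)^{1/8})$ for goods [LLTWZ26]. It is also $\Omega(1/\log n)$ [FG26b], which improves the bound of [EG26]. Our obstruction is informational: every hard instance below has an exact MMS allocation.

**Fair Division with Limited Information.** Bu et al. [BLLST24] introduced the comparison model and proved an $\Omega(\log m)$ lower bound for approximate MMS. Adaptive algorithms for chores and for envy-freeness up to one item appear in [LLTZ26a, LLTZ26b]. Limited interaction has been studied in cake cutting [BBKP14, BPR20].

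The closest results concern rankings of single goods. Amanatidis, Birmpas, and Markakis [ABM16] proved an $O(1/\log n)$ impossibility bound, and Halpern and Shah [HS21] matched it. We borrow their harmonic-sum reasoning. Our contribution is to make the competing valuations indistinguishable under arbitrary fixed bundle comparisons and to find the resulting tradeoff.

Our random families are variants of superimposed codes [KS64], and guards resemble inhibitors in group testing [FKKM97]. The use of auxiliary valuations in Section 4 follows [LLTWZ26].

## 2 Preliminaries

There are $n$ agents and a set $M$ of $m\ge n$ items. Agent $i$ has a nonnegative additive function $v_i$, which gives values for goods and costs for chores. For goods,
$$\mu(v)=\max_{(P_1,\dots,P_n)}\ \min_k v(P_k),$$
where the maximum is over $n$-partitions of $M$. An allocation $(X_1,\dots,X_n)$ is *$\alpha$-MMS* if $v_i(X_i)\ge\alpha\mu(v_i)$ for all $i$. For chores, exchange the maximum and minimum and reverse the inequality. Logarithms are in base two unless stated otherwise.

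**Definition 2.1.** A *comparison* presents two bundles to an agent, who names one that she weakly prefers. In an *$r$-round algorithm*, the comparisons of each round depend only on random bits and on answers from earlier rounds. The algorithm *guarantees* $\alpha$-MMS if, for every instance and tie-breaking rule, it outputs an $\alpha$-MMS allocation with probability at least $2/3$. We count comparisons over all agents, in the worst case.

The next theorem is used only in Section 4.

**Theorem 2.2** ([LLTWZ26, Theorems 3.1 and C.1]). *For every $\varepsilon\in(0,1)$ and all sufficiently large $n$, every additive instance with $n$ agents and any number of items has a $(1-\varepsilon)$-MMS allocation for goods, and a $(1+\varepsilon)$-MMS allocation for chores.*

A nonnegative additive function is *consistent* if it could have produced the agent's answers. Suppose that she compares all pairs of single items. A Hamiltonian path in the resulting tournament gives a *ranking* $e_1,\dots,e_m$ along which every consistent function is nonincreasing. We set $v(e_j)=0$ for $j>m$.

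By the standard reduction to ordered instances [BL16, BK20, HL21], it suffices to allocate the *positions* $1,\dots,m$, with each agent evaluating positions in her own ranking. The reduction uses only the rankings and makes nobody worse off.

In the next two lemmas, $Z=\{e_{h+1},\dots,e_m\}$ and $v$ is any function that is nonincreasing along the ranking. For $D\subseteq Z$, summation by parts gives
$$v(D)=\sum_{j\ge1}|D\cap\{e_{h+1},\dots,e_{h+j}\}|\,\bigl(v(e_{h+j})-v(e_{h+j+1})\bigr).\tag{2.1}$$
The first lemma is standard; see [LLTWZ26, Section 3.5.1] for goods.

**Lemma 2.3.** *Given shares $p_i\ge0$ summing to one, the positions after $h$ can be divided so that each agent $i$ receives at least $p_iv(Z)-v(e_{h+1})$. They can also be divided so that each receives at most $p_iv(Z)+v(e_{h+1})$. Both divisions depend only on the shares.*

*Proof.* For the first claim, give agent $i$ a request with deadline $j$ whenever $\lfloor p_ij\rfloor$ increases. At most $j$ requests are due by $j$. Serving them in deadline order gives her at least $p_ij-1$ of the first $j$ positions of $Z$.

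For the second claim, open a slot for her whenever $\lceil p_ij\rceil$ increases. At least $j$ slots have opened by time $j$, so every position can fill one. She gets at most $p_ij+1$ of the first $j$ positions. In both cases, apply (2.1). ∎

**Lemma 2.4.** *Let $h\le m$, $p\in[0,1]$, and $\delta\in(0,1)$. Let $\mathcal A$ be a collection of subsets of $[h]$ with $p^{|A|}(1-p)^{h-|A|}\ge\pi>0$ for all $A\in\mathcal A$. There is a family of at most $\lceil2m^2/\pi\rceil$ bundles with the following property. For every ranking and every $A\in\mathcal A$, it contains a bundle $Y$, determined by the ranking and $A$, such that $Y\setminus Z=\{e_j:j\in A\}$ and, for all $v$,*
$$|v(Y\cap Z)-p\,v(Z)|\le\delta p\,v(Z)+\frac2\delta\,v(e_{h+1}).$$

*Proof.* Fix the ranking and $A$. Put each item in $Y$ independently with probability $p$, and let $y_j$ count the chosen items among the first $j$ items of $Z$.

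For $\theta=\pm\delta$ we have $e^\theta-1-\theta\le\delta^2$. Hence $\exp(\theta(y_j-pj)-\delta^2pj)$ is a nonnegative supermartingale starting at one. By the maximal inequality, both processes stay below $e^2$ with probability at least $1-2e^{-2}>1/2$. In that event $|y_j-pj|\le\delta pj+2/\delta$ for every $j$, and (2.1) gives the stated estimate.

Independently, $Y\setminus Z$ is the required set with probability at least $\pi$. So $\lceil2m^2/\pi\rceil$ independent samples all fail with probability at most $e^{-m^2}$. There are at most $m!\,2^m<e^{m^2}$ choices of the ranking and $A$, and a union bound finishes the proof. ∎

## 3 One Round of Comparisons for Goods

In this section we prove the tradeoff.

**Theorem 3.1.** *There is an absolute constant $c$ with the following property. Let $m\ge2n$ and $m^c\le Q\le2^{n/c}$. Put $\Lambda=\log(n/\log Q)$ and $\kappa=\min\{\log_nQ,\Lambda\}$. The best MMS factor guaranteed by a one-round algorithm with $Q$ comparisons is $\Theta(\log\kappa/\Lambda)$, for both deterministic and randomized algorithms.*

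### 3.1 The Lower Bound

**Theorem 3.2.** *Let $m\ge2n$ and $Q\ge n$, and suppose that $R=n/(2\ln(16Q))\ge4$. Define*
$$C=\left\lceil\frac{2\log(16Q)}{\log R}\right\rceil,\qquad T=\left\lfloor\frac{\log R}{\log(4\min\{C,\log R\})}\right\rfloor.$$
*If $T\ge64$, no one-round algorithm with $Q$ comparisons guarantees $(64/T)$-MMS. This holds even for identical valuations with all item values in $[1,16Qm^3]$.*

Note that $C\ge2$ and $4^T\le R\le n$. Set $s=m/R\ge1$. Choose uniformly at random a partition of $M$ into

- a set $H$ of $n-2^T\ge n/2$ *guards*;
- *levels* $G_1,\dots,G_T$ with $|G_\tau|=2^{\tau-1}$, whose union is $G$;
- a *tail* $Z$ of $z=m-n+1>m/2$ goods.

Each guard $g$ also receives an independent uniform multiplier $\xi_g\in[16Q]$.

**Lemma 3.3.** *Fix $Q$ comparisons. With probability at least $13/16$, every compared pair $(X,Y)$ satisfies the following, where $D=X\triangle Y$.*

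1. *If $D$ meets $H$, then $\sum_{g\in X\cap H}\xi_g\ne\sum_{g\in Y\cap H}\xi_g$.*
2. *If $D$ misses $H$, then $|D|\le s$ and $|D\cap G|<C$.*

*Proof.* Fix one pair. If $D$ contains a guard, at most one choice of its multiplier makes the sums equal, given the other multipliers. This has probability at most $1/(16Q)$.

If $|D|>s$, then $D$ misses $H$ with probability at most
$$(1-1/R)^{n/2}\le e^{-n/(2R)}=\frac1{16Q}.$$
If $|D|\le s$, then
$$\Pr[|D\cap G|\ge C]\le\binom{|G|}{C}R^{-C}\le(2^T/R)^C\le R^{-C/2}\le\frac1{16Q}.$$
Sum these three bounds over the $Q$ pairs. ∎

For $t\in[T]$, let $H_t=H\cup G_{t+1}\cup\dots\cup G_T$, so that $|H_t|=n-2^t$. We define valuations $v^1,\dots,v^T$. In each of them, a tail good has value $1$ and a guard $g$ has value $\xi_gm^3$. Each good of $G_\tau$ has value $a^t_\tau$ under $v^t$, where
$$a^t_\tau=\begin{cases}z\,2^{-t}\,T^{\tau-t-1}&\text{if }C\ge\log R,\\ 2s\,C^{\tau-1}&\text{if }C<\log R\text{ and }\tau\le t,\\ 2sz\,C^{\tau-1}&\text{if }C<\log R\text{ and }\tau>t.\end{cases}$$
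The first choice fixes the ratios between levels and hides only their scale relative to the tail. The second choice also hides the size of the gaps between levels, which allows more levels when $Q$ is small.

**Lemma 3.4.** *All $a^t_\tau$ lie in $[1,m^2]$, and the following hold.*

1. *Under $v^t$, every good of $H_t$ is worth at least $z/2^t$.*
2. *$v^t(G_1\cup\dots\cup G_t)\le z/T$.*
3. *If $(X,Y)$ satisfies the conclusions of Lemma 3.3, the sign of $v^t(X)-v^t(Y)$ does not depend on $t$.*

*Proof.* We check part 3 first for pairs whose difference $D$ misses $H$, and treat the guards at the end.

*Case 1: $C\ge\log R$.* Since $T\le\log R$, we have $(4T)^T\le R$. Therefore
$$a^t_1=\frac{z}{(2T)^t}\ge\frac{2^Tz}{R}>s,\qquad a_T^t\le zT^T\le m^2.$$
Part 1 holds because $a^t_\tau\ge z/2^t$ for $\tau>t$. Part 2 holds because the first $t$ levels contain fewer than $2^t$ goods, each worth at most $z/(2^tT)$.

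Every $a^t_\tau$ equals $T^{\tau-1}a^t_1$. So $v^t(X)-v^t(Y)=ka_1^t+k'$ for integers $k,k'$ that do not depend on $t$, with $|k'|\le s<a^t_1$. The sign is that of $k$ if $k\neq0$, and that of $k'$ otherwise.

*Case 2: $C<\log R$.* Now $(4C)^T\le R$. Hence $2sC^{T-1}\le sC^T\le m$, which gives the range of values. Part 1 is immediate. Part 2 follows from
$$2^TsC^T\le m/2^T\le z/T.$$

Let $\tau$ be the highest level at which $X$ and $Y$ contain different numbers of goods. This level contributes at least $a^t_\tau$ in absolute value. If $\tau\ge2$, the lower levels and the tail contribute at most
$$(C-1)a^t_{\tau-1}+s<Ca^t_{\tau-1}\le a^t_\tau.$$
If $\tau=1$, they contribute at most $s<a_1^t$. So level $\tau$ decides the sign. If there is no such level, the tail counts decide it.

Finally, in both cases the goods outside $H$ are together worth less than $m^3$. If $D$ meets $H$, the multipliers therefore decide the sign. ∎

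**Lemma 3.5.** *Any allocation is $(64/T)$-MMS for at most $T/4$ of the identical-valuation instances $v^1,\dots,v^T$.*

*Proof.* Sort the agents by the number of tail goods they hold, in nonincreasing order. Suppose that the allocation is $(64/T)$-MMS for $v^t$.

Taking the goods of $H_t$ as singletons and splitting the tail into $2^t$ parts shows that
$$\mu(v^t)\ge\lfloor z/2^t\rfloor\ge z/2^{t+1}.$$
At least $2^t$ agents hold no good of $H_t$, and each of them must receive value at least $32z/(2^tT)$. By Lemma 3.4(2), at most $2^t/16$ of them obtain half this amount or more from the levels. So at least $2^{t-1}$ agents each hold at least $16z/(2^tT)$ tail goods.

There are at least $2^{t-2}$ agents whose rank lies in $(2^{t-2},2^{t-1}]$. Together they hold at least $4z/T$ tail goods. These rank ranges are disjoint for different $t$, and the tail has only $z$ goods. ∎

*Proof of Theorem 3.2.* Fix the algorithm's random bits, and hence its comparisons. Draw the partition and the multipliers, and give every agent the valuation $v^t$ for a uniform $t\in[T]$. Resolve ties in favor of the first bundle.

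When the conclusions of Lemma 3.3 hold, the answers and the output do not depend on $t$. By Lemma 3.5, the algorithm succeeds with probability at most $3/16+1/4<2/3$. Averaging over its random bits gives an instance on which it fails the guarantee. ∎

**Corollary 3.6.** *Let $m\ge2n$.*

1. *One round of $n^{O(1)}$ comparisons guarantees only $O(1/\log n)$-MMS.*
2. *For every fixed $\alpha>0$, guaranteeing $\alpha$-MMS in one round requires $2^{\Omega(n)}$ comparisons.*
3. *Let $4\le R\le n$. An algorithm that only compares pairs with $|X\cup Y|\le m/R$ guarantees only $O(\log\log R/\log R)$-MMS, however many rounds and comparisons it uses.*

*Proof.* In part 1, $C=O(1)$ and $T=\Omega(\log n)$. In part 2, take $Q=\lfloor2^{\gamma n}\rfloor$. A small enough constant $\gamma$ gives $T\ge64/\alpha$ for all large $n$.

For part 3, take $T=\lfloor\log R/\log(4\log R)\rfloor$; the claim is trivial unless $T\ge64$. Use any fixed partition, the level values of Case 1, and distinct powers of two as multipliers. The proof of Lemma 3.4 shows that all $v^t$ agree on every permitted query. Apply Lemma 3.5. ∎

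For near-exact guarantees, a single level gives an explicit bound whose base grows with the accuracy.

**Theorem 3.7.** *Let $0<\varepsilon<1/6$, $n\ge3$, and $m\ge n/\varepsilon$. Guaranteeing $(1-\varepsilon)$-MMS in one round requires at least $\frac13(6\varepsilon)^{2-n}$ comparisons, even for identical valuations.*

*Proof.* Choose $n-2$ random guards, with values $2^{j+1}m$ for $j\in[n-2]$. Choose one further good $g$, and give value $1$ to the other $z=m-n+1\ge(1-\varepsilon)m$ goods. Let $v(g)=(1-5\varepsilon)z$ and $v'(g)=z$.

A comparison can distinguish $v$ from $v'$ only if its symmetric difference misses the guards and has size at least $(1-5\varepsilon)z\ge(1-6\varepsilon)m$. For a fixed comparison, this has probability at most $(6\varepsilon)^{n-2}$.

No allocation is $(1-\varepsilon)$-MMS for both valuations. Indeed, $\mu(v')\ge z$, so an agent holding neither $g$ nor a guard must hold at least $(1-\varepsilon)z$ unit goods. Some other agent holds no guard, and she receives at most $(1-4\varepsilon)z$ under $v$. But $\mu(v)\ge(1-\frac52\varepsilon)z-1$ and $\varepsilon z>2$, so
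$$(1-\varepsilon)\mu(v)\ge(1-\tfrac72\varepsilon)z-1>(1-4\varepsilon)z.$$
If $v$ or $v'$ is chosen uniformly, the success probability with $Q$ comparisons is at most $\frac12+\frac12Q(6\varepsilon)^{n-2}$. This must be at least $2/3$. ∎

### 3.2 A Matching Algorithm

**Theorem 3.8.** *Let $m\ge2n$, and let $2\le R\le n$ and $K\ge2$ be integers. A deterministic one-round algorithm with $O(m^5(e^{2n/R}+n^K))$ comparisons guarantees an MMS factor of $\Omega\bigl(1/(K+\log R/\log K)\bigr)$.*

**The Questionnaire.** We apply Lemma 2.4 with $\delta=1/2$ in two ways.

- For each integer $r\in[R,n]$, take $p=1/r$, $h=n+r$, and $\mathcal A=\{\emptyset\}$. Here we may take $\pi=e^{-2n/R-2}$.
- Take $p=1/n$, $h=2n$, and all $K$-element subsets of $[n]$ as $\mathcal A$. Here we may take $\pi=n^{-K}e^{-4}$.

Every agent compares each single good with each other single good and with every bundle in these families. This meets the query bound.

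Fix an agent and her ranking. Write
$$g_r=e_{n+1-r},\qquad x_r=v(g_r),\qquad S=v(\{e_{n+1},\dots,e_m\}),$$
so that $x_1\le\dots\le x_n$. At least $r$ bundles of her MMS partition avoid her best $n-r$ goods. Hence her MMS $\mu$ satisfies
$$\mu\le x_r+S/r\qquad\text{for all }r\in[n].\tag{3.1}$$

The goods after position $n+r$ have total value between $S-rx_1$ and $S$, and each is worth at most $\min\{x_1,S/r\}$. Lemma 2.4 therefore identifies queried bundles $D_r$, for $R\le r\le n$, with
$$\frac{S}{2r}-5x_1\le v(D_r)\le\frac{6S}{r}.\tag{3.2}$$
For every set $A$ of $K$ goods among $g_1,\dots,g_n$, it also identifies a queried bundle $Y_A$ with
$$v(A)\le v(Y_A)\le v(A)+6S/n.\tag{3.3}$$

Put $k=\lceil\log R/\log K\rceil$ and $\Gamma=8+\ln K+28k$. The next lemma bounds how much of the tail the agent needs in addition to $g_r$.

**Lemma 3.9.** *The agent's answers determine demands $d_1,\dots,d_n\ge0$ such that $\sum_rd_r\le\Gamma$ and $\mu\le(K+13)x_r+d_rS$ for every $r$.*

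*Proof.* Let $a$ be the largest $r$ for which she chooses $D_{\max\{r,R\}}$ over $g_r$, or $0$ if there is none. If $a>0$, then (3.1) and (3.2) give $\mu\le7S/a$. Set $d_r=7/a$ for $r\le a$, at total demand $7$.

For $r>a$, her answer and (3.2) give
$$S\le12\max\{r,R\}\,x_r.\tag{3.4}$$
If also $r\ge R$, then $\mu\le13x_r$, and we set $d_r=0$.

It remains to treat $a<r<R$. For such $r<K$, set $d_r=1/r$. This is valid by (3.1) and costs at most $1+\ln K$ in total.

We divide the other indices into blocks $[r_j,r_{j+1})$, starting from $r_0=\max\{a+1,K\}$. Given $r_j<R$, let $A_j=\{g_{r_j-K+1},\dots,g_{r_j}\}$. Let $r_{j+1}$ be the least $r\in[2r_j,R)$ for which she chooses $g_r$ over $Y_{A_j}$, or $R$ if there is none. We claim that
$$\mu\le Kx_r+14S/r_{j+1}\qquad\text{for }r_j\le r<r_{j+1}.$$
If $r_{j+1}\le2r_j$, this follows from (3.1). Otherwise, she chose $Y_{A_j}$ over $g_{r'}$ for $r'=r_{j+1}-1$. Then (3.3) gives $x_{r'}\le Kx_r+6S/n$, and (3.1) at $r'$ proves the claim. On each block with $j<2k$, set $d_r=14/r_{j+1}$. Each such block costs at most $14$.

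The later blocks need no demand. If $j\ge1$ and $r_{j+1}<R$, then $r_j\ge2r_{j-1}\ge r_{j-1}+K$. Her answer at $r_{j+1}$ and (3.3) give
$$x_{r_{j+1}}\ge v(A_j)\ge Kx_{r_{j-1}}.$$
So if the block with index $2k$ exists, (3.4) yields $x_{r_{2k}}\ge K^kx_{r_0}\ge S/12$. For $r\ge r_{2k}$ we then have $\mu\le x_r+S\le13x_r$, and we set $d_r=0$. ∎

*Proof of Theorem 3.8.* Let $d^i_r$ be the demands of agent $i$. Averaging over the $n$ cyclic shifts gives a bijection $i\mapsto r(i)$ of $[n]$ with $\sum_id^i_{r(i)}\le\Gamma$.

Give agent $i$ position $n+1-r(i)$. Divide the positions after $n$ by Lemma 2.3, with shares $p_i\ge d^i_{r(i)}/\Gamma$. Her value is at least
$$x_{r(i)}+\max\{0,p_iS-x_1\}\ge\max\{x_{r(i)},p_iS\}.$$
By Lemma 3.9, this is at least $\mu/(K+13+\Gamma)$. ∎

### 3.3 Putting Everything Together

*Proof of Theorem 3.1.* By choosing $c$ large, we may assume that $\Lambda$ and $\kappa$ exceed any given constant.

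For the lower bound, use the parameters of Theorem 3.2, so that $\log R=\Theta(\Lambda)$. If $\Lambda\ge\frac12\log n$, then $C=O(\log_nQ)$. Otherwise, $\log Q>\sqrt n$, and so $\kappa=\Theta(\Lambda)$. In both cases $\min\{C,\log R\}=O(\kappa)$, and hence $T+1=\Omega(\Lambda/\log\kappa)$. Theorem 3.2 gives the bound when $T\ge64$, and the bound is trivial otherwise.

For the algorithm, take $R=\lceil8n/\ln Q\rceil$ and $K=\lfloor\sqrt\kappa\rfloor$ in Theorem 3.8. Both $e^{2n/R}$ and $n^K$ are at most $Q^{1/4}$. The number of comparisons is thus $O(m^5Q^{1/4})$, which is at most $Q$. Since $K\le\sqrt\Lambda$, we have $K+\log R/\log K=O(\Lambda/\log\kappa)$. ∎

## 4 Near-MMS Allocations in One or Two Rounds

We now show that the obstruction disappears with a second round, with an exponential budget, or for chores.

**Theorem 4.1.** *For every fixed $\varepsilon\in(0,1)$, all sufficiently large $n$, and any $m\ge n$, there are deterministic algorithms that guarantee*

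1. *$(1-\varepsilon)$-MMS for goods in two rounds, using $m^{O(\varepsilon^{-3})}$ comparisons;*
2. *$(1-\varepsilon)$-MMS for goods in one round, using $2^{O(n/\varepsilon^3)}m^4$ comparisons;*
3. *$(1+\varepsilon)$-MMS for chores in one round, using $n^{O(\varepsilon^{-4})}m^4$ comparisons.*

### 4.1 Constructing the Auxiliary Valuations

In each algorithm, an agent compares all pairs in a *menu* $\mathcal F$ of bundles that includes the single items. We then replace her valuation by the most demanding consistent one.

**Lemma 4.2.** *Fix $\beta>0$, and suppose that some consistent valuation has positive MMS. There is a consistent $w$ with $\mu(w)=1$ such that, for every $F\in\mathcal F$ and every consistent $v$ with $\mu(v)=1$,*
$$w(F)\ge\beta\quad\Longrightarrow\quad v(F)\ge\beta.$$
*For chores, the same holds with both inequalities reversed.*

*Proof.* For consistent $v$ with $\mu(v)=1$, let $\mathcal B(v)=\{F\in\mathcal F:v(F)<\beta\}$. Suppose that $F\in\mathcal B(v)\setminus\mathcal B(w)$ and $F'\in\mathcal B(w)\setminus\mathcal B(v)$. Then $v(F)<v(F')$ and $w(F)>w(F')$, so no answer to this comparison fits both functions.

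The sets $\mathcal B(v)$ therefore form a chain, and we choose $w$ with the largest one. The argument for chores is symmetric. ∎

An agent whose MMS is zero accepts every bundle. If Lemma 4.2 does not apply to her, we give her the zero auxiliary valuation. In the analysis below, we scale every other agent's true valuation so that $\mu(v)=1$.

### 4.2 Two Rounds for Goods

An *interval* is a set of consecutive goods in the agent's ranking. We show that comparisons between intervals control the values of arbitrary bundles.

**Lemma 4.3.** *Let $L\ge2$ be an integer and $\delta=1/L$. Let $v,w$ be nonincreasing along the same ranking, and suppose that no intervals $I,J$ satisfy $v(I)>v(J)$ and $w(I)<w(J)$. For every bundle $A$ with $v(A)+w(A)\le3$, there is a union $F$ of at most $3L^3+1$ intervals with*
$$|v(F)-v(A)|\le33\delta\qquad\text{and}\qquad|w(F)-w(A)|\le33\delta.$$

*Proof.* Call $\|B\|=v(B)+w(B)$ the *mass* of $B$. The goods of mass at most $\delta^3$ form a suffix $Z$, and $|A\setminus Z|\le3L^3$. If $\|Z\|<2\delta$, take $F=A\setminus Z$.

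Otherwise, let $Z_0$ be the shortest suffix of mass at least $2\delta$, so that $\|Z_0\|\le3\delta$. Put
$$\lambda=v(Z_0)/\|Z_0\|,\qquad \ell(B)=v(B)-\lambda\|B\|.$$
Then $\ell$ is additive, $\ell(Z_0)=0$, and $|\ell(B)|\le\|B\|$.

Call $e_j\in Z\setminus Z_0$ *stable* if $\|e_{j+L}\|\ge(1-\delta)\|e_j\|$. An unstable good satisfies $\|e_j\|\le L(\|e_j\|-\|e_{j+L}\|)$. By telescoping, the unstable goods have total mass at most $L^2\delta^3=\delta$.

We claim that a stable good $e_j$, of mass $y>0$, has $|\ell(e_j)|\le4\delta y$. Exchanging $v$ and $w$ negates $\ell$, so it suffices to rule out $\ell(e_j)>4\delta y$. In that case, stability shows that the interval $I=\{e_j,\dots,e_{j+L-1}\}$ satisfies
$$v(I)>(\lambda+3\delta)Ly,\qquad w(I)<(1-\lambda-4\delta)Ly.$$

Every good of $Z_0$ has mass at most $y$. So we can cut $Z_0$ into intervals of mass in $[Ly,(L+1)y)$ and a remainder of mass below $Ly\le\delta^2$. These intervals have total mass at least $\delta$ and total $\ell$-value at most $\delta^2$. One of them, $J$, therefore has $\ell(J)\le\delta\|J\|$. It follows that
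$$v(J)\le(\lambda+\delta)(1+\delta)Ly<v(I),\qquad w(J)\ge(1-\lambda-\delta)Ly>w(I).$$
This contradicts the hypothesis and proves the claim.

Adding the contributions of stable goods, unstable goods, and $Z_0$, we get $|\ell(B)|\le4\delta\|B\|+4\delta$ for all $B\subseteq Z$. Let $B'$ be the longest initial segment of $Z$ with $\|B'\|\le\|A\cap Z\|$. The masses of $B'$ and $A\cap Z$ differ by at most $\delta^3$, and both sets have $|\ell|\le16\delta$. Their values thus differ by at most $33\delta$, under both $v$ and $w$. Take $F=(A\setminus Z)\cup B'$. ∎

*Proof of Theorem 4.1(1).* Set $L=\lceil67/\varepsilon\rceil$ and $\delta=1/L$. The first round determines the rankings. In the second round, each agent's menu consists of all unions of at most $3L^3+1$ intervals. This uses $m^{O(L^3)}$ comparisons.

Choose auxiliary valuations by Lemma 4.2 with $\beta=1-34\delta$. Output a $(1-\delta)$-MMS allocation for them, which exists by Theorem 2.2.

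Suppose that an agent receives $X$ with $v(X)<1$. Take an inclusion-minimal $A\subseteq X$ with $w(A)\ge1-\delta$. If $A$ is a single good, it is on the menu, and $v(A)\ge\beta$.

Otherwise, minimality gives $w(A)<2$, so Lemma 4.3 applies. It gives a menu bundle $F$ with $w(F)\ge\beta$ and $v(A)\ge v(F)-33\delta$. By Lemma 4.2, $v(F)\ge\beta$. Hence $v(X)\ge1-67\delta\ge1-\varepsilon$. ∎

### 4.3 One Round for Goods and Chores

Set $L=\lceil16/\varepsilon\rceil$, $\delta=1/L$, $h=3nL^2$, and $U=hL$. We add zero-valued dummy items if necessary so that $m\ge h$, and omit them when presenting a query. Let $Z=\{e_{h+1},\dots,e_m\}$.

If $\mu(v)=1$, the items after position $n$ have total value at most $2n$. For chores, this follows from $v(M)\le n$. For goods, each such item is worth at most one, and a larger total could be divided greedily into $n$ bundles each worth more than one. Consequently,
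$$v(e_{h+1})\le\delta^2,\qquad v(Z)/U\le\delta^3.$$

**Virtual Items.** We create virtual items $1,\dots,U$. Each carries a $1/U$ share of $Z$, and virtual item $j\le h$ also carries position $j$. For $V\subseteq[U]$, define
$$\bar v(V)=v(\{e_j:j\in V\cap[h]\})+\frac{|V|}{U}\,v(Z).$$
By Lemma 2.3, an allocation of the virtual items can be realized so that each agent is worse off by at most $\delta^2$.

If $|V|=a$, the set $A=V\cap[h]$ satisfies $|A|\le a$ and $h-|A|\le U-a$. We can therefore apply Lemma 2.4 with $p=a/U$ and
$$\pi_a=(a/U)^a(1-a/U)^{U-a}\ge\max\{2^{-U},(eU)^{-a}\}.$$
It gives a fixed family $\mathcal Y_a$ of at most $\lceil2m^2/\pi_a\rceil$ bundles. For every ranking and every $V$ of size $a$, some $F_V\in\mathcal Y_a$ satisfies
$$|v(F_V)-\bar v(V)|\le\delta\,\bar v(V)+2\delta\tag{4.1}$$
simultaneously for all $v$ that follow the ranking and have $\mu(v)=1$.

*Proof of Theorem 4.1(2).* The menu consists of the single goods and all families $\mathcal Y_a$. Comparing all pairs takes $2^{O(U)}m^4$ queries. Choose $w$ by Lemma 4.2 with $\beta=1-7\delta$.

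We first show that $\mu(\bar w)\ge1-3\delta$. Call $j\le h$ *large* if $w(e_j)>\delta$. Keep each large virtual item in the bundle that contains $e_j$ in an MMS partition for $w$. Let $\Delta_b\ge0$ be the amount by which the large goods of bundle $b$ fall short of one.

The goods that are not large have total value at least $\sum_b\Delta_b$. The large virtual items carry at most a $\delta$ share of $Z$. So the other virtual items have total value at least $(1-\delta)\sum_b\Delta_b$, and each is worth at most $2\delta$. Add them to the bundles in turn, stopping before the value added to bundle $b$ would exceed $(1-\delta)\Delta_b$. Every bundle reaches at least $1-3\delta$.

Theorem 2.2 now gives each agent a virtual bundle $V$ with $\bar w(V)\ge1-4\delta$. By (4.1), $w(F_V)\ge\beta$, and so $v(F_V)\ge\beta$. Applying (4.1) again gives
$$\bar v(V)\ge\frac{1-9\delta}{1+\delta}\ge1-10\delta.$$
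The realized bundle is worth at least $1-11\delta\ge1-\varepsilon$. ∎

For chores, we can force every virtual bundle to be small. Only the polynomial-size families are then needed.

*Proof of Theorem 4.1(3).* The menu consists of the single chores and the families $\mathcal Y_a$ with $a\le6L^4$. For large $n$, comparing all pairs takes $n^{O(L^4)}m^4$ queries. Choose $w$ by Lemma 4.2 with $\beta=1+9\delta$.

Define $\hat w$ by raising every virtual cost $\bar w(j)$ to at least $\delta n/U=\delta^4/3$. The total cost is then at most $(1+\delta)n$.

As before, keep the large virtual items in their bundles of an MMS partition. Each bundle has at most $L$ of them and so costs at most $1+\delta^2$. Every other virtual item costs at most $2\delta$. Adding these one at a time to a cheapest bundle shows that $\mu(\hat w)\le1+3\delta$.

By Theorem 2.2, each agent receives a virtual bundle $V$ with
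$$\bar w(V)\le\hat w(V)\le(1+\delta)(1+3\delta)\le1+5\delta\le2.$$
Every virtual item costs at least $\delta^4/3$ under $\hat w$. Hence $|V|\le6L^4$, and $F_V$ is on the menu. By (4.1), $w(F_V)\le\beta$, and so $v(F_V)\le\beta$. Finally,
$$\bar v(V)\le\frac{1+11\delta}{1-\delta}\le1+15\delta.$$
The realized bundle costs at most $1+16\delta\le1+\varepsilon$. ∎

## Declaration for the Use of AI

This paper, including its proofs, was written by an AI system. It has not been refereed or machine-checked.
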